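# Sharp Outlier Probabilities for Line Spectral Estimation with Unlimited Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order difference of the modulo samples of a mixture of $K$ sinusoids. Noise-robust line spectral estimators treat the entries where it disagrees with the true difference as outliers. Wang, Fang, Li and Leus bounded the outlier probability by a weighted $\ell_1$ norm of the amplitudes, under an approximate model of the modulo samples. We determine this probability without that model, up to an additive error of twice the inverse oversampling factor. The resulting bound uses the $\ell_2$ norm, has optimal constants, and lowers the required sampling rate by a factor of up to $\frac{\pi}{2}\sqrt K$. For large folding numbers, a converse matches the new rate to within 15%. We then remove the rate condition altogether. At every sampling rate, some lagged first-order difference has an arbitrarily small outlier probability, and we find the required lag up to a constant factor per sinusoid. For most frequencies, a suitable lag can be found from noisy modulo samples alone.

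## I. Introduction

Line spectral estimation (LSE) seeks the frequencies and amplitudes of a few sinusoids from samples of their sum. When strong and weak components coexist, a conventional analog-to-digital converter (ADC) must either clip the former or quantize the latter coarsely. Unlimited sensing [2] avoids this choice by folding the input into $[-\lambda,\lambda)$, which leaves the estimator to deal with the folds.

Several ways of doing so are known. Higher-order differences unfold bandlimited signals [2], at a cost in noise that is quantified in [3]. Noise-free recovery is possible at any rate above Nyquist [4], but it is unstable without a prior energy bound [5]. For sinusoids, recovery at an arbitrary rate is possible with several channels [6]. With one channel, Wang et al. [1] proposed to use only the first-order difference and to regard the folds as sparse outliers. Their main theorem bounds the outlier probability by a weighted sum of the amplitudes. Shah et al. [7] bound the number of outliers for bandlimited signals through the peak amplitude, which for generic frequencies is again the sum of the amplitudes. Guo and Bhandari [8] take the outlier probability as a model parameter. In level-crossing sampling, it is a familiar approximation that the event rate is the mean absolute slope divided by the level spacing [9], and the rate has been computed for Gaussian and narrowband inputs [10].

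In this paper, we prove a discrete-time version of that approximation, with an explicit error that depends on neither the amplitudes nor $K$. It gives a sharp replacement for the main theorem of [1], a converse, and an outlier count for arbitrary phases. The converse shows that differences of adjacent samples need a sampling rate proportional to the amplitude. We show that differences of suitably distant samples need no rate condition.

Sections II and III give the tools and the problem, and Section IV reviews the bound of [1]. Sections V and VI treat adjacent and lagged differences. Section VII evaluates the bounds and Section VIII concludes. Proofs are in the appendices.

## II. Preliminaries

Let $Q(u)\triangleq\lfloor u+\frac12\rfloor$ and $u_+\triangleq\max\{u,0\}$. The folding map is
$$\mathcal M_\lambda(f)=f-2\lambda\, Q\big(f/(2\lambda)\big)\in[-\lambda,\lambda).$$
We use three published results.

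* **(F1)** Sawa's inequality [11]. If the $\psi_k$ are independent uniform phases, then
$$\frac{\sqrt\pi}{2}\|\boldsymbol a\|_2\le \mathbb E\Big|\sum_k a_ke^{j\psi_k}\Big|\le\|\boldsymbol a\|_2 .$$
* **(F2)** The large sieve [12]. If the real numbers $\nu_i$ are at least $d>0$ apart modulo $2\pi$, then
$$\sum_{m=1}^n\Big|\sum_ic_ie^{j\nu_im}\Big|^2\le\Big(n+\frac{2\pi}d\Big)\sum_i|c_i|^2 .$$
* **(F3)** The Cartwright–Levinson theorem [13]. A nonzero entire function of exponential type at most $\theta$ that is bounded on $\mathbb R$ has at most $n\theta/\pi+o(n)$ zeros in $[0,n]$, counted with multiplicity.

## III. Problem Formulation

Consider the mixture
$$f(t)=\sum_{k=1}^K\beta_k\cos(\omega_kt+\varphi_k),\qquad \omega_k\ge0,\quad \omega\triangleq\max_k\omega_k>0. \tag{1}$$
Its samples are $f_m=f(m\Delta T)$, and its modulo samples are $x_m=\mathcal M_\lambda(f_m)$. We observe $z_m=x_m+v_m$, where $v_m$ is noise. Write $\tilde f_m=f_{m+1}-f_m$, and likewise for the other sequences. Define
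$$g_m\triangleq\frac{\tilde f_m}{2\lambda},\qquad \tilde e_m\triangleq\frac{\tilde f_m-\tilde x_m}{2\lambda}\in\mathbb Z .$$
Then $\tilde z_m=\tilde f_m+\tilde v_m-2\lambda\tilde e_m$. This is an ordinary LSE model with an outlier wherever $\tilde e_m\ne0$. We adopt the phase model of [1].

**Assumption 1.** The phases $\varphi_k$ are independent and uniform on $(-\pi,\pi]$.

The samples are then stationary. The quantities of interest are
$$p\triangleq\Pr(\tilde f_m=\tilde x_m),\qquad q\triangleq1-p .$$
The real and imaginary parts of a complex mixture both have the form (1), so its outlier probability lies between $q$ and $2q$.

Set $A_k=|\beta_k|/(2\lambda)$, $\theta_k=\omega_k\Delta T$ and $\theta=\omega\Delta T$. Thus $\pi/\theta$ is the oversampling factor. Further, let
$$\bar N\triangleq\sum_kA_k\frac{\omega_k}{\omega},\qquad N\triangleq\Big(\sum_kA_k^2\frac{\omega_k^2}{\omega^2}\Big)^{1/2},\qquad \rho\triangleq\Big(\sum_k4A_k^2\sin^2\frac{\theta_k}2\Big)^{1/2}.$$
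Here $\bar N$ is the effective folding number of [1], and $N$ is its $\ell_2$ counterpart. We have $N\le\bar N\le\sqrt K N$ and $\rho\le\theta N$.

## IV. The Existing Bound

In our notation, the main result of [1] reads as follows.

**Theorem 1** (as stated in [1, Theorem 2])**.** Under Assumption 1, if $\theta\bar N\le\frac12$, then $p\ge1-\theta\bar N$.

Its derivation models $x_m$ as uniform and independent of $\tilde f_m$, an approximation intended for amplitudes much larger than $\lambda$. Two examples show that the inequality can fail for the actual samples. They also establish the sharpness of our bounds.

**Example 1.** Let $K=1$ and $A_1=N=i-\frac12+\xi$, where $i\ge1$ is an integer and $0<\xi<1$. In each period, $f/(2\lambda)$ crosses $2i$ half-integers twice each. When $\theta$ is smaller than the gaps between these $4i$ crossing phases,
$$q=\frac{4i\theta}{2\pi}=\frac\theta\pi(2N+1-2\xi). \tag{2}$$
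This exceeds $\theta\bar N$ when $\frac12<A_1<\frac2\pi$.

**Example 2.** Let $K=2$, $\omega_1=0$ and $\theta\le2$. Take $A_1=A\in\{\frac32,\frac52,\dots\}$ and $A_2=N=\bar N<\frac12$. Whenever $A|\cos\varphi_1|>A-N/2$, the second component carries $f/(2\lambda)$ across one of the thresholds $\pm A$. The signal then spends at least a third of each period on either side of that threshold, so the conditional outlier probability is $\theta/\pi$. Hence
$$q\ge\frac\theta\pi\cdot\frac2\pi\arccos\Big(1-\frac N{2A}\Big)\ge\frac{2\theta}{\pi^2}\sqrt{\frac NA}. \tag{3}$$
However large $A$ is, $q/(\theta\bar N)\to\infty$ as $N\to0$. By continuity, the ratio is also unbounded over mixtures with $\omega_1>0$.

## V. Outlier Probability of the First-Order Difference

### A. Motivations

If $x_m$ were uniform and independent of $g_m$, we would have $p=\mathbb E(1-|g_m|)_+$. Instead of justifying this model, we sum its error over time. The sum telescopes, except where $g_m$ crosses $-1$, $0$ or $1$. A bandlimited signal crosses a fixed level at no more than the Nyquist rate on average, whatever its amplitude. The error is therefore controlled by the oversampling factor alone.

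### B. Theoretical Analysis

The following is our main result.

**Theorem 2.** Under Assumption 1, for all $K$, all amplitudes, and all $\lambda,\Delta T>0$,
$$\big|\,p-\mathbb E(1-|g_m|)_+\big|\le\frac{2\theta}\pi . \tag{4}$$
Moreover,
$$p\ \ge\ 1-\frac\theta\pi(2N+1)\ =\ 1-\frac{\Delta T}{\pi}\bigg(\frac1\lambda\Big(\sum_k\beta_k^2\omega_k^2\Big)^{1/2}+\omega\bigg), \tag{5}$$
and, with $\rho_1\triangleq\min\{\rho,1\}$,
$$p\ \le\ 1-\frac{\rho_1}{\sqrt\pi}+\frac{\rho_1^4}{12}+\frac{2\theta}\pi . \tag{6}$$

*Proof.* See Appendix B.

**Remark 1.** Letting $\xi\to0$ in (2) shows that (5) is attained in the limit at every half-integer $N$. Thus neither constant in $2N+1$ can be lowered. The constant $1/\sqrt\pi$ in (6) is also optimal. Indeed, for $K$ components of equal amplitude and frequency, $\mathbb E|g_m|/\rho\to1/\sqrt\pi$ as $K\to\infty$ by the central limit theorem. Now apply (4), and let $\theta\to0$ with $\rho$ small and fixed.

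Theorem 2 locates the sampling rate needed for a prescribed outlier probability.

**Corollary 1.** Let Assumption 1 hold and let $0<\epsilon<\frac1{10}$. Then $p\ge1-\epsilon$ if
$$\Delta T\le\frac{\pi\epsilon}{\omega(2N+1)}. \tag{7}$$
Conversely, if $N\ge8$, $\theta\le\pi$ and $p\ge1-\epsilon$, then
$$\Delta T\le\frac{\pi\epsilon}{\omega(1.75N-2)}. \tag{8}$$

*Proof.* See Appendix B.

The corresponding condition in [1] is $\Delta T\le\epsilon/(\omega\bar N)$. Condition (7) allows an interval that is $\pi\bar N/(2N+1)$ times as long. At large amplitudes this factor tends to at least $\pi/2$, and to $\frac\pi2\sqrt K$ when the products $|\beta_k|\omega_k$ are equal. The ratio of (8) to (7) tends to $8/7$.

The bound (5) is stronger than Theorem 1 whenever $\bar N>1/(\pi-2)\approx0.88$. In the large-amplitude setting of [1], the remaining range arises only when the strong components are slow. The next result covers it.

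**Theorem 3.** Under Assumption 1, if $\bar N\le1$ and $A\triangleq\max_kA_k\ge1$, then
$$p\ge1-\frac3\pi\theta\bar N-\theta\sqrt{N/A}. \tag{9}$$

*Proof.* See Appendix C.

By (3), the last term in (9) is necessary, up to a constant factor.

An estimator works on a single record, so the actual number of outliers also matters. This can be bounded with no assumption on the phases.

**Theorem 4.** Let $S$ be the number of outliers among $\tilde x_1,\dots,\tilde x_n$. For arbitrary phases,
$$\Big|S-\sum_{m=1}^n\min\{1,|g_m|\}\Big|\le\frac{2n\theta}\pi+4K+3. \tag{10}$$
If the $2K$ numbers $\pm\theta_k$ are at least $d>0$ apart modulo $2\pi$, then
$$\frac Sn\le\theta N\sqrt{\frac12+\frac\pi{nd}}+\frac\theta\pi+\frac{2K+2}n. \tag{11}$$
Finally, (10) holds for every real, bounded, $\omega$-bandlimited signal, with $o(n)$ in place of $4K+3$.

*Proof.* See Appendix A.

## VI. Lagged Difference Based Approach

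### A. Motivations and Algorithm Development

By (8), adjacent differences cannot handle growing amplitudes at a fixed rate above Nyquist. Consider instead $z_{m+L}-z_m$ for an integer lag $L\ge1$. It still contains only two noise samples. Its signal part has the original frequencies, with the $k$th complex amplitude multiplied by $e^{jL\theta_k}-1$. This factor is nonzero when $\theta_k/(2\pi)$ is irrational.

If every $L\theta_k$ is close to a multiple of $2\pi$, the lagged difference behaves as though the signal were heavily oversampled. Aliasing is used in a related way for bandpass signals in [14]. Here the sampling rate is fixed and the frequencies are unknown, so we search for the lag, much as a difference-based pitch detector does [15]. The refolding in Step 1 is the usual first-order unwrapping step (see [2]).

> **Algorithm 1.** Lag selection from modulo samples
>
> **Input:** $z_1,\dots,z_{2n}$ and $\lambda$. **Output:** a lag $L$ and a sequence $u_1,\dots,u_n$.
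>
> 1. For $L=1,\dots,n$ in turn, compute $u_m=\mathcal M_\lambda(z_{m+L}-z_m)$ for $1\le m\le n$.
> 2. Stop at the first $L$ for which $\max_m|u_m|\le\lambda/2$.

### B. Theoretical Analysis

Let $p_L\triangleq\Pr(f_{m+L}-f_m=x_{m+L}-x_m)$. We regard $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ as a point of the torus $\mathbb T^K=(\mathbb R/2\pi\mathbb Z)^K$, with the uniform probability measure. Let $\kappa_K$ be the volume of the unit ball in $\mathbb R^K$.

**Theorem 5.** Let Assumption 1 hold, let $0<\epsilon<\frac1{10}$, and set
$$\Lambda\triangleq\frac1{\kappa_K}\prod_{k=1}^K\frac{12\max\{A_k,1\}}\epsilon .$$

1. For every $\Delta T>0$ and all frequencies, some lag $1\le L\le\Lambda$ has $p_L\ge1-\epsilon$.
2. Suppose that all $A_k\ge8$, and let $0<\delta<1$. For all $\boldsymbol\theta$ outside a set of measure at most $\delta$, no lag $1\le L\le\delta4^{-K}\Lambda$ has $p_L\ge1-\epsilon$.

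*Proof.* See Appendix D.

Thus the high-probability agreement sought in Theorem 1 is available at every sampling rate, including rates below Nyquist. The cost is a long record, and the second part shows that this cost is unavoidable for lagged differences. On a sufficiently long record, Algorithm 1 finds a lag and removes all outliers.

**Theorem 6.** Fix $K$, $\bar A\ge1$, $0<\gamma\le\frac14$, $0<\delta<1$, and an integer
$$n\ge\frac5\delta\Big(\frac{8\pi\bar A}\gamma\Big)^K .$$
There is a set $\Theta\subset\mathbb T^K$ of measure at least $1-\delta$ with the following property. Suppose that $\boldsymbol\theta\in\Theta$, $\sum_kA_k\le\bar A$, and $|v_m|\le(\frac14-\gamma)\lambda$ for all $m$. Then, for arbitrary phases, Algorithm 1 stops and returns
$$u_m=(f_{m+L}-f_m)+(v_{m+L}-v_m),\qquad1\le m\le n. \tag{12}$$

*Proof.* See Appendix E.

The admissible noise level depends on neither the amplitude nor the sampling rate. For instance, the error of a uniform three-bit quantizer is admissible, with $\gamma=\frac18$.

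## VII. Numerical Examples

The table evaluates the bounds on $p$ directly; no simulation is involved. The first row is the high dynamic range setting of [1], with amplitudes $1000$ and $1$, frequencies $0.2\pi$ and $1.8\pi$, $\lambda=10$ and $\Delta T=0.01$. The second row has $K=100$, $A_k=10$, $\omega_k=k\omega/100$ and $\theta=1/1010$.

| Setting | $\bar N$ | $N$ | Theorem 1 | Lower bound (5) | Upper bound (6) |
|---|---|---|---|---|---|
| Two sinusoids | 5.61 | 5.56 | 0.683 | 0.781 | 0.860 |
| 100 sinusoids | 505 | 58.2 | 0.500 | 0.963 | 0.969 |

In the second setting, (7) permits a sampling rate 13.5 times lower than the condition of [1].

## VIII. Conclusions

We determined the outlier probability of the first-order difference to within $2\omega\Delta T/\pi$. The sampling rate that makes outliers rare is governed by a weighted $\ell_2$ norm of the amplitudes, and our necessary and sufficient conditions nearly coincide. Lagged differences remove the rate condition, at the price of a record whose length is exponential in $K$. Our results concern the outliers and their removal. We have not bounded the error of the subsequent parameter estimates, which depends on the attenuation $|e^{jL\theta_k}-1|$ and remains to be studied.

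## Appendix A. Two Lemmas and Proof of Theorem 4

The zero count in the first lemma is classical [16, Part III]. We include the argument for completeness.

**Lemma 1.** Let $h(t)=c+\sum_{k=1}^Ka_k\cos(\theta_kt+\psi_k)$ be real, with $0\le\theta_k\le\theta$. The sequence $\mathbf 1\{h(m)\ge0\}$, $1\le m\le n$, changes value at most $n\theta/\pi+2K+1$ times.

*Proof.* We may assume $h\not\equiv0$. Consider a maximal run of nonnegative samples. If it has a negative neighbor on each side, it accounts for two changes, and $h$ has at least two zeros, with multiplicity, between these neighbors. If it has one negative neighbor, it accounts for one change and at least one zero. Different runs give different zeros. It therefore suffices to count the zeros of $h$ in $[1,n]$ with multiplicity.

Write $h(\zeta)=\sum_{i=1}^Jc_ie^{j\nu_i\zeta}$, where $c_i\ne0$, $J\le2K+1$ and $-\theta\le\nu_1<\dots<\nu_J\le\theta$. Choose $a\in(\frac12,1)$ and $b\in(n,n+\frac12)$ such that $h$ has no zero on the lines $\operatorname{Re}\zeta=a$ and $\operatorname{Re}\zeta=b$. We apply the argument principle to the rectangle $[a,b]\times[-Y,Y]$.

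On a vertical side, $\operatorname{Re}h$ is a real linear combination of the functions $e^{-\nu_iy}$, where $y=\operatorname{Im}\zeta$. It is nonzero at $y=0$, so it has at most $J-1$ zeros by Rolle's theorem. Between these zeros $h$ stays in a half-plane. Hence $\arg h$ changes by at most $J\pi$ along each vertical side.

As $Y\to\infty$, the term $i=1$ dominates on the top side and the term $i=J$ dominates on the bottom side. The contribution of these two sides tends to $(\nu_J-\nu_1)(b-a)\le2\theta n$. The number of zeros is thus at most $(2\theta n+2J\pi)/(2\pi)$. ∎

**Lemma 2.** Let $H:\mathbb R\to\mathbb R$ be continuous and affine between consecutive integers, with slopes in $[-1,1]$. Suppose that its slope has finitely many jumps, of total absolute size $V$. For any mixture (1), with any constant added to it,
$$\Big|\sum_{m=1}^n\big(H(\tilde e_m)-H(g_m)\big)\Big|\le1+\frac V2\Big(\frac{n\theta}\pi+2K+1\Big). \tag{13}$$

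*Proof.* Put $s_m=x_m/(2\lambda)\in[-\frac12,\frac12)$, so that $\tilde e_m-g_m=s_m-s_{m+1}$. The integer $\tilde e_m$ is at distance less than one from $g_m$. Both numbers therefore lie in $[\lfloor g_m\rfloor,\lfloor g_m\rfloor+1]$. Let $\sigma_m$ be the slope of $H$ on this interval. Summation by parts gives
$$\sum_{m=1}^n\big(H(\tilde e_m)-H(g_m)\big)=\sum_{m=1}^n\sigma_m(s_m-s_{m+1})=\sigma_1s_1-\sigma_ns_{n+1}+\sum_{m=2}^n(\sigma_m-\sigma_{m-1})s_m .$$
The two boundary terms total at most one in absolute value.

If $D_i$ is the jump of the slope at the integer $i$, then
$$\sigma_m=\text{const}+\sum_iD_i\mathbf 1\{g_m-i\ge0\}.$$
Each sequence $g_m-i$ has the form treated in Lemma 1. Hence $\sum_m|\sigma_m-\sigma_{m-1}|\le V(n\theta/\pi+2K+1)$. Since $|s_m|\le\frac12$, (13) follows. ∎

*Proof of Theorem 4.* The function $H(u)=\min\{1,|u|\}$ has $V=4$ and satisfies $H(\tilde e_m)=\mathbf 1\{\tilde e_m\ne0\}$. Lemma 2 gives (10).

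The function $H(u)=|u|$ has $V=2$, so
$$S\le\sum_{m=1}^n|\tilde e_m|\le\sum_{m=1}^n|g_m|+\frac{n\theta}\pi+2K+2 .$$
The sequence $g_m$ is a sum of $2K$ exponentials whose squared coefficient moduli add up to $\rho^2/2$. By (F2), $\sum_mg_m^2\le(n+2\pi/d)\rho^2/2$. The Cauchy–Schwarz inequality and $\rho\le\theta N$ now give (11).

For a bounded $\omega$-bandlimited $f$, each sequence $g_m-i$ consists of samples of an entire function of type at most $\theta$ that is bounded on $\mathbb R$. The same proof applies, with (F3) supplying the zero count. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take expectations in (13), use stationarity, divide by $n$, and let $n\to\infty$. We obtain
$$|\mathbb EH(\tilde e_m)-\mathbb EH(g_m)|\le\frac{V\theta}{2\pi}. \tag{14}$$
The choice $H(u)=\min\{1,|u|\}$ proves (4).

Next, $g_m=\operatorname{Re}Z$, where $Z=\sum_ka_ke^{j\psi_k}$, $a_k=2A_k|\sin(\theta_k/2)|$, and the $\psi_k$ are independent and uniform. Since $Z$ is rotation invariant, $\mathbb E|g_m|=\frac2\pi\mathbb E|Z|$. Thus (F1) gives
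$$\frac\rho{\sqrt\pi}\le\mathbb E|g_m|\le\frac{2\rho}\pi. \tag{15}$$
Using (14) with $H(u)=|u|$, we find
$$q\le\mathbb E|\tilde e_m|\le\frac{2\rho+\theta}\pi\le\frac\theta\pi(2N+1), \tag{16}$$
which is (5). By Lemma 2, (16) remains valid when a constant is added to $f$.

For (6), direct expansion gives
$$\mathbb Eg_m^2=\frac{\rho^2}2,\qquad \mathbb Eg_m^4=\frac34\rho^4-\frac38\sum_ka_k^4\le\frac34\rho^4 .$$
We also have $(|u|-1)_+\le\frac{27}{256}u^4$. Therefore
$$\mathbb E\min\{1,|g_m|\}=\mathbb E|g_m|-\mathbb E(|g_m|-1)_+\ge\frac\rho{\sqrt\pi}-\frac{\rho^4}{12}.$$
If $\rho>1$, apply this inequality to $g_m/\rho$ instead, which can only decrease the left side. Together with (4), this proves (6). ∎

*Proof of Corollary 1.* Sufficiency follows from (5).

For the converse, $\theta\le\pi$ implies $\rho\ge2\theta N/\pi$, and so $2\theta/\pi\le\rho/8$. Suppose first that $\rho\ge3$. Since $|g_m|\ge1$ forces $\tilde e_m\ne0$, the Paley–Zygmund inequality for $g_m^2$ gives
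$$q\ge\tfrac13(1-2/\rho^2)^2>\tfrac15 .$$
If $1\le\rho\le3$, then (6) gives $q\ge\frac1{\sqrt\pi}-\frac1{12}-\frac38>\frac1{10}$. Both cases contradict $q\le\epsilon$.

Hence $\rho<1$, and (6) gives $q\ge\rho\big(\frac1{\sqrt\pi}-\frac1{12}-\frac18\big)\ge\rho/3$. It follows that $\rho<0.3$ and $\theta\le\pi\rho/16<0.06$. Consequently $\rho\ge(1-\theta^2/24)\theta N\ge0.9998\,\theta N$. A final use of (6) yields
$$\epsilon\ge q\ge0.5619\,\rho-\frac{2\theta}\pi\ge\frac\theta\pi(1.75N-2).\qquad∎$$

## Appendix C. Proof of Theorem 3

Assume $A=A_1$. Write $f_m/(2\lambda)=U_m+W_m$, where $U_m$ is the first component. The sequences $U$ and $W$ are independent, and
$$q\le\mathbb E|Q(U_1+W_1)-Q(U_0+W_1)|+\mathbb Eh(U_0),$$
where $h(c)\triangleq\mathbb E|Q(c+W_1)-Q(c+W_0)|$. Condition on $W_1$ and apply (16) to the first component plus this constant. The first term is then at most $\theta_1(2A+1)/\pi\le3A\theta_1/\pi$.

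The function $h$ has period one. By (16) and $N\le1$, it satisfies $0\le h\le b\triangleq3\theta/\pi$. Since $\int_0^1|Q(c+y)-Q(c+y')|\,dc=|y-y'|$, (15) gives
$$\mu\triangleq\int_0^1h(c)\,dc=\mathbb E|W_1-W_0|\le\frac2\pi\min\Big\{\theta N,\ \sum_{k\ge2}A_k\theta_k\Big\}.$$

The density $P(u)=1/(\pi\sqrt{A^2-u^2})$ of $U_0$ is convex on $(-A,A)$. Hence $P(u)\le\int_{u-1/2}^{u+1/2}P$ whenever $|u|\le A-\frac12$. The sum of $P$ over the integer translates of any point that lie in this region is therefore at most one. So the region contributes at most $\mu$ to $\mathbb Eh(U_0)$.

At the two ends, $P(\pm(A-t))\le1/(\pi\sqrt{At})$ for $0<t\le\frac12$. Since $0\le h\le b$, its integral over a period is $\mu$, and $t^{-1/2}$ is decreasing, we have
$$\int_0^{1/2}h(\pm(A-t))\,t^{-1/2}dt\le b\int_0^{\mu/b}t^{-1/2}dt=2\sqrt{b\mu}.$$
The ends together contribute at most
$$\frac4\pi\sqrt{\frac{b\mu}A}\le\frac{4\sqrt6}{\pi^2}\,\theta\sqrt{\frac NA}\le\theta\sqrt{\frac NA}.$$
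Finally, $3A\theta_1/\pi+\mu\le3\theta\bar N/\pi$, and (9) follows. ∎

## Appendix D. Proof of Theorem 5

For a lag $L$, let $\vartheta_k\in[0,\pi]$ be the distance from $L\theta_k$ to $2\pi\mathbb Z$. For a uniform phase $\varphi$, the pairs $(\cos\varphi,\cos(\varphi+L\theta_k))$ and $(\cos\varphi,\cos(\varphi+\vartheta_k))$ have the same law. By independence, $p_L$ equals the value of $p$ for the mixture with the same amplitudes and normalized frequencies $\vartheta_k$.

Put $B_k=\max\{A_k,1\}$. Then (5) gives
$$1-p_L\le\frac2\pi\Big(\sum_kA_k^2\vartheta_k^2\Big)^{1/2}+\frac1\pi\max_k\vartheta_k\le\frac3\pi\Big(\sum_kB_k^2\vartheta_k^2\Big)^{1/2}. \tag{17}$$
This also holds trivially when all $\vartheta_k=0$. The ellipsoid
$$\mathcal E=\Big\{\boldsymbol y:\sum_kB_k^2y_k^2\le(\pi\epsilon/6)^2\Big\}$$
embeds in $\mathbb T^K$, where it has measure $1/\Lambda$.

For the first part, we use the Dirichlet–Minkowski pigeonhole argument. The translates $\mathcal E+i\boldsymbol\theta$, $0\le i\le\lfloor\Lambda\rfloor$, have total measure greater than one, so two of them meet. The difference $L$ of their indices satisfies $1\le L\le\Lambda$ and $L\boldsymbol\theta\in2\mathcal E$. By (17), $1-p_L\le\epsilon$.

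For the second part, suppose that $p_L\ge1-\epsilon$. We claim that $L\boldsymbol\theta\in4\mathcal E$. This is clear if all $\vartheta_k=0$. Otherwise, the mixture with frequencies $\vartheta_k$ has $\ell_2$ folding number
$$N'=\frac{(\sum_kA_k^2\vartheta_k^2)^{1/2}}{\max_k\vartheta_k}\ge8 .$$
Since $1.75N'-2\ge1.5N'$, Corollary 1 gives $(\sum_kA_k^2\vartheta_k^2)^{1/2}\le2\pi\epsilon/3$, which proves the claim.

When $\boldsymbol\theta$ is uniform on $\mathbb T^K$, so is $L\boldsymbol\theta$. The event $L\boldsymbol\theta\in4\mathcal E$ therefore has measure at most $4^K/\Lambda$. A union bound over $L\le\delta4^{-K}\Lambda$ finishes the argument. ∎

## Appendix E. Proof of Theorem 6

Put $r=\gamma/(4\bar A)$. Let $\Theta$ be the set of $\boldsymbol\theta$ such that every point of $\mathbb T^K$ is within $r$, in each coordinate, of some $m\boldsymbol\theta$ with $1\le m\le n$.

*Step 1: the measure of $\Theta$.* The cube $\mathcal C=[-r/2,r/2]^K$ has measure $b=(r/(2\pi))^K$. The hypothesis on $n$ gives $n_0\triangleq\lfloor n/2\rfloor\ge2/(\delta b)$.

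Let $\boldsymbol y$ and $\boldsymbol\theta$ be independent and uniform on $\mathbb T^K$. The points $\boldsymbol y-m\boldsymbol\theta$, $1\le m\le n_0$, are uniform and pairwise independent. By Chebyshev's inequality, the probability that none lies in $\mathcal C$ is at most $1/(n_0b)\le\delta/2$. By Markov's inequality, the set
$$\mathcal Y=\bigcup_{m=1}^{n_0}(m\boldsymbol\theta+\mathcal C)$$
has measure greater than $\frac12$ for all $\boldsymbol\theta$ outside a set of measure at most $\delta$.

In that case $\mathcal Y$ meets $\boldsymbol y-\mathcal Y$ for every $\boldsymbol y$. Hence $\boldsymbol y\in(m+m')\boldsymbol\theta+[-r,r]^K$ for some $1\le m,m'\le n_0$, and so $\boldsymbol\theta\in\Theta$.

*Step 2: the algorithm stops.* Fix $\boldsymbol\theta\in\Theta$. For a lag $L$, define
$$G(\boldsymbol y)=\sum_k\frac{\beta_k}{2\lambda}\big(\cos(y_k+L\theta_k+\varphi_k)-\cos(y_k+\varphi_k)\big),\qquad w_m=\frac{v_{m+L}-v_m}{2\lambda}.$$
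Then $|w_m|\le\frac14-\gamma$, $G(m\boldsymbol\theta)=(f_{m+L}-f_m)/(2\lambda)$, and
$$\frac{u_m}{2\lambda}\equiv G(m\boldsymbol\theta)+w_m\pmod 1. \tag{18}$$
Some $1\le L\le n$ has $L\boldsymbol\theta$ within $r$ of the origin in each coordinate. For this lag $|G|\le\bar Ar=\gamma/4$, so the stopping test is passed.

*Step 3: every accepted lag is correct.* Suppose that $L$ passes the test. By (18),
$$\operatorname{dist}(G(m\boldsymbol\theta),\mathbb Z)\le\tfrac12-\gamma,\qquad1\le m\le n .$$
Moving each coordinate by at most $r$ changes $G$ by at most $2\bar Ar=\gamma/2$. Therefore $G$ never takes the values $\pm\frac12$ on $\mathbb T^K$.

The function $G$ is continuous and has mean zero, and the torus is connected. It follows that $|G|<\frac12$ everywhere. The right side of (18) then has absolute value less than $\frac34$, while the left side has absolute value at most $\frac14$. They differ by an integer of absolute value less than one, so they are equal. This is (12). ∎

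## References

[1] H. Wang, J. Fang, H. Li, and G. Leus, "Line spectral estimation with unlimited sensing," arXiv:2408.06597, Aug. 2024.

[2] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839, 2021.

[3] W. Yan et al., "Difference-based recovery for modulo sampling: Tightened bounds and robustness guarantees," arXiv:2509.12971.

[4] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," arXiv:1903.12289.

[5] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425.

[6] R. Guo, Y. Zhu, and A. Bhandari, "Sub-Nyquist USF spectral estimation: $K$ frequencies with $6K+4$ modulo samples," *IEEE Trans. Signal Process.*, vol. 72, pp. 5065–5076, 2024.

[7] S. B. Shah, S. Mulleti, and Y. C. Eldar, "Compressed sensing based residual recovery algorithms and hardware for modulo sampling," arXiv:2412.12724.

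[8] R. Guo and A. Bhandari, "USF spectral estimation: Prevalence of Gaussian Cramér-Rao bounds despite modulo folding," arXiv:2505.03098.

[9] M. Miśkowicz, "Send-on-delta concept: An event-based data reporting strategy," *Sensors*, vol. 6, pp. 49–63, 2006.

[10] M. Ji and K. M. Chugg, "Analysis of the average sampling frequency for level crossing analog-to-digital converters," 2021.

[11] J. Sawa, "The best constant in the Khintchine inequality for complex Steinhaus variables, the case $p=1$," *Studia Math.*, vol. 81, pp. 107–126, 1985.

[12] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, pp. 119–134, 1973.

[13] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.

[14] G. Shtendel, D. Florescu, and A. Bhandari, "Unlimited sampling of bandpass signals: Computational demodulation via undersampling," arXiv:2307.04917.

[15] M. Ross, H. Shaffer, A. Cohen, R. Freudberg, and H. Manley, "Average magnitude difference function pitch extractor," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 22, pp. 353–362, 1974.

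[16] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*. Springer, 1972.
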